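# When do simple odd β-cycle inequalities describe the multilinear polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Walter relax the multilinear polytope by the standard linearization, the flower inequalities with at most two neighbors, and the simple odd β-cycle inequalities. Their relaxation can be separated in polynomial time and is exact for cycle hypergraphs. We determine all hypergraphs for which it is exact: in the Hasse diagram of the edge intersections, every block must be a subdivided series-parallel graph, and three local conditions must hold. The characterization extends to flowers with any larger number of neighbors. Exactness can be recognized in polynomial time, and it is decided in a neighborhood of the all-ones vector. We also determine which hypergraphs can be made exact by adding monomials. Finally, we disprove the redundancy conjecture of Del Pia and Walter.

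## 1 Introduction

A polynomial in binary variables is encoded by a hypergraph $G=(V,E)$. The nodes are the variables, and the edges, which are distinct sets of at least two nodes, are the nonlinear monomials. Maximizing the polynomial amounts to linear optimization over the full-dimensional *multilinear polytope* [5]
$$\mathrm{ML}(G):=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

For several relaxations of $\mathrm{ML}(G)$, exactness is equivalent to a form of acyclicity. The standard linearization is exact precisely for Berge-acyclic hypergraphs [3, 6], the flower relaxation for γ-acyclic hypergraphs [6], and the complete edge relaxation for α-acyclic hypergraphs [7]. Linearizations with additional monomials obey a similar criterion [12].

Less is known once cycle inequalities are added. For graphs, the odd-cycle inequalities complete the description precisely when there is no $K_4$ minor [2, 13]. Del Pia and Di Gregorio [4] extended these inequalities to hypergraphs and described $\mathrm{ML}(G)$ for cycle hypergraphs. Del Pia and Walter [8] showed that their *simple* odd β-cycle inequalities suffice for this description and can be separated in polynomial time. Facets outside these families are known, see for instance [9]. To our knowledge, the class of hypergraphs for which the relaxation of [8] is exact has not been determined.

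**Contribution.** We characterize this class, with no restriction on the degree (Theorem 2). The theorem contains the descriptions for series-parallel graphs, γ-acyclic hypergraphs and cycle hypergraphs as special cases. Most of the work lies in the converse, where we show that every failure of exactness is visible at the all-ones vertex. We deduce a polynomial-time recognition algorithm, and we characterize the hypergraphs that become exact when edges are added (Theorem 18).

For exact hypergraphs, only inequalities of β-cycles are needed. A conjecture in [8] predicts that a closed walk properly containing a β-cycle always gives a redundant inequality. We give a cubic counterexample that even defines a facet of $\mathrm{ML}(G)$ (Theorem 19).

**Outline.** Section 2 states the characterization, and Section 3 collects combinatorial facts. Sufficiency and necessity are proved in Sections 4 and 5. Section 6 treats recognition and additional monomials, and Section 7 treats redundancy. Section 8 lists open questions.

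## 2 The relaxation and the diagram

Let $e,f_1,\dots,f_m$ be edges, $m\ge0$, such that the sets $e\cap f_i$ are nonempty and pairwise disjoint. The *flower inequality* with center $e$ and neighbors $f_1,\dots,f_m$ is
$$1-z_e\le\sum_{i=1}^m(1-z_{f_i})+\sum_{v\in e\setminus\bigcup_i f_i}(1-z_v).\tag{1}$$
The *standard linearization* consists of $0\le z\le 1$, the inequalities $z_e\le z_v$ for $v\in e$, and (1) with $m=0$.

Following [8], a *closed walk* is a cyclic sequence $C=v_1,e_1,\dots,v_k,e_k$ with $k\ge3$ such that $v_i\in e_{i-1}\cap e_i$ and $e_{i-1}\cap e_i\cap e_{i+1}=\emptyset$ for all $i$. It is a *β-cycle* if its nodes and edges are distinct and each $v_i$ lies in no $e_j$ other than $e_{i-1},e_i$. Given signs $\sigma_i\in\{+,-\}$, its *length* is
$$\begin{aligned}\ell_{C,\sigma}(z):={}&\sum_{\sigma_i=-}\Big(1+2z_{e_i}+2\sum_{v\in e_i\setminus(e_{i-1}\cup e_{i+1})}(1-z_v)\Big)-2\sum_{\sigma_i=+}z_{e_i}\\&+2\sum_{\sigma_{i-1}=\sigma_i=+}z_{v_i}-2\sum_{\sigma_{i-1}=\sigma_i=-}\Big(1-\sum_{v\in e_{i-1}\cap e_i}(1-z_v)\Big).\end{aligned}\tag{2}$$
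The signed walk is *odd* if it has an odd number of negative signs. In that case, $\ell_{C,\sigma}(z)\ge1$ is a *simple odd β-cycle inequality*.

For $2\le q\le\infty$, let $\mathrm{CR}_q(G)$ be defined by the standard linearization, the flower inequalities with at most $q$ neighbors, and all simple odd β-cycle inequalities. The relaxation of [8] is $\mathrm{CR}_2(G)$. We use two facts from [8, Sections 2 and 3]. First, $\mathrm{ML}(G)\subseteq\mathrm{CR}_q(G)$. Second, the standard linearization and the flowers with at most two neighbors imply $\ell_{C,\sigma}\ge0$ for every signed closed walk.

**Definition 1.** A *cell* is a singleton $\{v\}$ or a nonempty intersection of one or more edges. It is *large* if it has at least two nodes. If $Y\subsetneq X$ are cells with no cell strictly between them, then $X$ is a *parent* of $Y$, and $Y$ is a *child* of $X$. The *diagram* $D(G)$ is the undirected graph on the cells with an *arc* between each parent and child.

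A *block* is a maximal 2-connected subgraph of $D(G)$ with at least three cells. A block $B$ is *flat* if it arises from a simple graph $\Gamma_B$ by subdividing every edge once, and every subdividing cell is a parent of both its neighbors. The subdividing cells are then the *links* of $B$, and the other cells are its *joints*. We identify links with edges of $\Gamma_B$.

Apart from the added singletons, $D(G)$ is the Bachman diagram of database theory. It is a forest if and only if $G$ is γ-acyclic [11].

**Theorem 2.** *For every hypergraph $G$ and every $2\le q\le\infty$, the following are equivalent.*

(i) $\mathrm{CR}_q(G)=\mathrm{ML}(G)$.

(ii) *$\mathrm{CR}_q(G)$ and $\mathrm{ML}(G)$ coincide in a neighborhood of the all-ones vector.*

(iii) *The following four conditions hold.*

- **(C1)** *Every block $B$ is flat, and $\Gamma_B$ has no $K_4$ minor.*
- **(C2)** *Every large joint lies in only one block, is not an edge, has exactly two parents, and has only singletons as children.*
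- **(C3)** *Every link $P$ lies in only one block. If $U,W$ are its joints and $e$ is an inclusion-minimal edge containing $P$, then $e\setminus(U\cup W)$ contains no large cell.*
- **(C4)** *Among any $q+1$ pairwise disjoint large cells contained in an edge $e$, two lie in a common edge $g\subsetneq e$. (This condition is void for $q=\infty$.)*

**Example 3.** Take a 2-connected series-parallel graph. Replace each vertex of degree two by a nonempty set of nodes, and each other vertex by a single node. Replace each edge $UW$ by one or more edges $U\cup W\cup R$, where the sets $R$ are pairwise disjoint and consist of new nodes. The result satisfies (C1)–(C4). Starting from a cycle, this construction gives all cycle hypergraphs.

The edge sets $\{12,23,123\}$, $\{12,123,124,34\}$, $\{13,23,1245,45\}$ and $\{12,34,56,123456\}$ violate, in this order, (C1), (C2), (C3), and (C4) with $q=2$. ⋄

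## 3 Flat blocks

For $A\subseteq V$, let $E_A$ be the set of edges containing $A$. A large cell $X$ is the intersection of the edges in $E_X$. We often use that a path between two cells of a block stays in that block.

Call $G$ *locally laminar* if any two cells contained in a common edge are disjoint or nested. Equivalently, for each edge $e$, the sets $e\cap f$ with $f\in E$ form a laminar family. In that case:

- **(L1)** The cells contained in an edge $e$ induce a tree $D_e$, and each large one equals $e\cap f$ for some edge $f$.
- **(L2)** The children of a large cell $X$ partition $X$, and an edge meeting two of them contains $X$.
- **(L3)** No edge contains two parents of the same cell.

**Lemma 4.** *If all blocks are flat, then $G$ is locally laminar.*

*Proof.* Suppose that two cells $X,Y\subseteq e$ intersect and are not nested. There are two different ascending paths from $X\cap Y$ to $e$, one through $X$ and one through $Y$. Their union contains a cycle formed by two ascending paths. Some cell has both a parent and a child on this cycle, which is impossible in a flat block. ∎

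Fix a block $B$. For a node $v$, all paths from $\{v\}$ to $B$ enter $B$ at the same cell, which we denote by $\pi(v)$. If there is no such path, put $\pi(v):=\emptyset$.

**Lemma 5.** *Suppose that all blocks are flat.*

(a) *If $v$ belongs to a joint $U$ of $B$, then $\pi(v)=U$.*

(b) *If an edge $e$ contains a link $P$ of $B$ with joints $U,W$, then $\pi(v)=P$ for all $v\in e\setminus(U\cup W)$.*

(c) *If an edge $e$ contains no link of $B$, then $\pi$ is constant on $e$.*

*Proof.* A descending path from $U$ cannot return to $B$, because $U$ has no child in $B$. This gives (a).

The intersection $D_e\cap B$ is connected or empty. Each cell has at most one parent in $D_e$, and a link in $D_e$ has both its joints in $D_e$. Hence $D_e\cap B$ is empty, a single joint, or one link with its two joints. Following paths inside $D_e$ gives (b) and (c). ∎

We use the following consequences without comment. The joints of $B$ are pairwise disjoint. An edge meets at most two of them, and if it meets two, it contains the link between them. If edges $e,f$ contain different links of $B$ at the same joint $U$, then $e\cap f=U$. We also have:

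$(*)$ *If an edge contains a node $v$ but not the cell $\pi(v)$, then $\pi$ is constant on that edge.*

Under (C2), a joint properly contains no large cell and is not a link of another block. In particular, it contains no link.

**Lemma 6.** *Assume (C1) and (C2). Let $e,h$ be edges such that $Z:=e\cap h$ contains a link or properly contains a large cell. If an edge $f$ meets $e$ and does not contain $Z$, then $f$ is disjoint from $h\setminus e$.*

*Proof.* Suppose that $f$ meets $h\setminus e$. The cells $f\cap h$ and $Z$ lie in $h$ and are not nested, so $f\cap Z=\emptyset$. Thus $Z\ne e,h$, and $Z$ has parents $Z_e\subseteq e$ and $Z_h\subseteq h$. They are distinct because $Z=e\cap h$.

Walk from $Z_e$ to $f\cap e$ in $D_e$, then to $f\cap h$ in $D_f$, and then to $Z_h$ in $D_h$. These three tree paths avoid $Z$. Hence $Z$ lies on a cycle with two of its parents, so it is a joint. This contradicts the observation preceding the lemma. ∎

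## 4 Sufficiency

Our goal is to extend a point of $\mathrm{CR}_q(G)$ to all cells. Intersections of edges also serve as auxiliary variables in [6]. The additional difficulty here is that the new values must satisfy all cycle inequalities of a block simultaneously.

Let $\Gamma$ be a simple graph without isolated vertices, with variables $z_U$ for its vertices and $y_P$ for its edges. The *McCormick functions* of $P=UW$ are
$$y_P,\qquad z_U-y_P,\qquad z_W-y_P,\qquad 1-z_U-z_W+y_P.$$
Put $d_P:=z_U+z_W-2y_P$. A signed cycle with an odd number of negative edges has the *cycle function*
$$\sum_{P\text{ positive}}d_P+\sum_{P\text{ negative}}(1-d_P)-1.$$
By Padberg's theorem [13] (see also [2]), if $\Gamma$ has no $K_4$ minor, then $\mathrm{ML}(\Gamma)$ is the set on which all these functions are nonnegative.

The cancellation step in the next proof is familiar from projections of the metric polytope [1].

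**Lemma 7.** *Let $\Omega$ be a product of compact intervals in which $z_U$ is fixed for every vertex $U$ of degree at least three. Suppose that all McCormick functions are nonnegative at a common point of $\Omega$, and that each cycle function is nonnegative at some point of $\Omega$. Then all these functions are nonnegative at a common point of $\Omega$.*

*Proof.* Otherwise, by Farkas' lemma, some nonnegative combination $\psi$ of the functions is negative throughout $\Omega$. Choose a representation of $\psi$ that minimizes the total weight of the cycle functions. Let $\gamma$ be a cycle function used in it, and let $\gamma'$ be any other function used.

We claim that no $y_P$ has opposite signs in $\gamma$ and $\gamma'$. Add a vertex $o$ adjacent to all vertices, and put $d_{oU}:=z_U$. After scaling by two, the McCormick functions are the functions of the odd signed triangles through $o$. So $\gamma'$ also belongs to a signed cycle. If $y_P$ has opposite signs, the terms $d_P$ and $1-d_P$ add up to one. Then $\gamma+\gamma'$ is the function of the odd signed closed walk obtained by deleting $P$ from both cycles.

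- If $\gamma'$ is a McCormick function, this walk is a cycle through $o$. Triangulate it from $o$. Give each new spoke opposite signs in its two triangles, in such a way that all triangles are odd. This writes $\gamma+\gamma'$ as a sum of McCormick functions.
- If $\gamma'$ is a cycle function, the walk splits into cycles and doubly traversed edges, at least one of which is odd. So $\gamma+\gamma'$ is a sum of at most one cycle function and of terms $d_{P'}$ and $1-d_{P'}$. These terms are sums of McCormick functions.

In both cases the total weight of the cycle functions can be reduced. This proves the claim.

Now let $U$ have degree at most two. If $z_U$ occurs in a cycle function, both edges at $U$ occur in it with the opposite sign. If $z_U$ occurs in a McCormick function, the edge of that function occurs with the opposite sign. By the claim, $z_U$ cannot have opposite signs in $\gamma$ and $\gamma'$ either.

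Start at a point of $\Omega$ where all McCormick functions are nonnegative. Move each coordinate that occurs in a used cycle function to the endpoint favored by that function. No used function decreases, and each used cycle function reaches its maximum over $\Omega$. Hence $\psi\ge0$ at the new point, a contradiction. ∎

**Lemma 8.** *Assume (C1) and (C2), and let $z\in\mathrm{CR}_q(G)$. For every block $B$, there is a point $((z_U),(y_P))\in\mathrm{ML}(\Gamma_B)$ such that, for all joints $U$ and links $P=UW$,*
$$1-\sum_{v\in U}(1-z_v)\le z_U\le\min_{v\in U}z_v,\tag{3}$$
$$\max_{e\in E_P}z_e\le y_P\le\min_{e\in E_P}\Big(z_e+\sum_{v\in e\setminus(U\cup W)}(1-z_v)\Big).\tag{4}$$

*Proof.* Let $\Omega$ be the box given by (3) and (4). The intervals (3) are nonempty, and so are the intervals (4), by the flowers with one neighbor. Joints of degree at least three are singletons by (C2), so their coordinates are fixed. By Padberg's theorem, it suffices to check the other two hypotheses of Lemma 7.

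For the McCormick functions, let $z_U$ be the maximum of its lower bound and of all $z_f$ such that $f$ contains a link of $B$ at $U$. Let $y_P$ be the maximum of its lower bound and of $z_U+z_W-1$. The McCormick functions are then nonnegative, and (3) holds.

To verify (4), fix $e\in E_P$. If $z_U$ or $z_W$ equals $z_f$ for some $f\in E_P$, then $y_P$ is at its lower bound. Otherwise, $1-z_U$ equals $\sum_{v\in U}(1-z_v)$, or it equals $1-z_f$ for an edge $f$ with $e\cap f=U$. The same holds for $W$. So a flower with center $e$ and at most two neighbors gives
$$z_U+z_W-1\le z_e+\sum_{v\in e\setminus(U\cup W)}(1-z_v).$$

Next, let $U_1,P_1,\dots,U_k,P_k$ be a cycle of $\Gamma_B$ with an odd signing $\sigma$. Its function is
$$\sum_{\sigma_i=-}(1+2y_{P_i})-2\sum_{\sigma_i=+}y_{P_i}+2\sum_{\sigma_{i-1}=\sigma_i=+}z_{U_i}-2\sum_{\sigma_{i-1}=\sigma_i=-}z_{U_i}-1.$$
Choose $v_i\in U_i$ attaining the upper bound in (3). Choose $e_i\in E_{P_i}$ attaining the lower bound in (4) if $\sigma_i=+$, and the upper bound otherwise. Then $e_{i-1}\cap e_i=U_i$, and $C=v_1,e_1,\dots,v_k,e_k$ is a closed walk, in fact a β-cycle. By (2), the maximum of the cycle function over $\Omega$ is $\ell_{C,\sigma}(z)-1\ge0$. ∎

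**Proposition 9.** *Conditions (C1)–(C4) imply $\mathrm{CR}_q(G)=\mathrm{ML}(G)$.*

*Proof.* Let $z\in\mathrm{CR}_q(G)$, and apply Lemma 8 to every block. By (C2) and (C3), this assigns one value $z_U$ to each large joint and one value $y_P$ to each link, without conflict with $z$.

The *inputs* of a large cell $X$ are the variables $z_Y$ of its children, except that for a link $P$ the variables of its two joints are replaced by $y_P$. By (C2), a large joint is never an input. For the large cells $X$ that are neither edges nor joints, define, in order of increasing size,
$$z_X:=\max\Big\{\max_{f\in E_X}z_f,\ \ 1-\sum_{\iota\text{ input of }X}(1-\iota)\Big\}.\tag{5}$$
We claim that every large cell $X$ satisfies
$$0\le z_X\le\iota\le1\quad\text{for each input }\iota,\qquad 1-z_X\le\sum_{\iota\text{ input of }X}(1-\iota).\tag{6}$$

For joints, this follows from Lemma 8. Let $X$ be another large cell. Each input satisfies $z_f\le\iota\le1$ for all $f\in E_X$. For a singleton this is the standard linearization, and for an edge it follows from a flower with neighbor $f$. For $y_P$ it follows from Lemma 8, and for the other inputs it follows inductively from (5). This proves (6), except for the last inequality when $X$ is an edge $e$.

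For that inequality, list the inputs of $e$. While the list contains a variable $z_Y$ defined by (5) that exceeds $\max_{f\in E_Y}z_f$, replace it by the inputs of $Y$. This preserves $\sum(1-\iota)$. The final list corresponds to a partition of $e$ into parts of three kinds:

- singletons;
- large cells $Y$ with $z_Y=z_{f_Y}$ for an edge $f_Y\supseteq Y$;
- sets $U\cup W$, one for each listed $y_P$ with $P=UW$.

No edge $g\subsetneq e$ was replaced. Since $D_e$ is a tree, no such edge contains two listed cells, or contains a link $P$ with $y_P$ listed.

**Case 1:** Some $y_P$ is listed, with $P=UW$. Then $e$ is a minimal edge containing $P$, so by (C3) no large cell is listed. Suppose that a second variable $y_{P'}$ is listed. By (C3), each of $P,P'$ meets a joint of the other, so they are nested, say $P'\subsetneq P$. Then $P'$ lies in one child of $P$, which must be $U$ or $W$. But a joint contains no link. Hence the list consists of $y_P$ and the nodes of $e\setminus(U\cup W)$, and the inequality follows from (4).

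**Case 2:** No $y_P$ is listed. By (C4), at most $q$ large cells are listed. The sets $e\cap f_Y$ are laminar, and we keep one edge $f_Y$ for each maximal one. The flower with center $e$ and these neighbors implies the inequality.

This proves (6). That system is the standard linearization of the single equation $z_X=\prod\iota$, so it describes the convex hull of the binary solutions of this equation. Thus we have one *local polytope* for each large cell and one, namely $\mathrm{ML}(\Gamma_B)$, for each block. In each of them, our values are the mean of a distribution on binary points.

Consider the incidence graph of variables and local polytopes. Contract the polytope of each large cell $X$ with $z_X$, and also with $y_X$ if $X$ is a link. The result is $D(G)$ with each block replaced by a star, which is a forest. So the incidence graph is a forest.

The distribution of a binary variable is determined by its mean. We can therefore sample the local distributions one after another along this forest, each conditioned on the at most one of its variables that is already sampled. Every outcome satisfies $z_X=\prod_{v\in X}z_v$ for all cells $X$, and the mean extends $z$. Hence $z\in\mathrm{ML}(G)$. ∎

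## 5 Necessity

Throughout this section we assume statement (ii) of Theorem 2.

We first note that finitely many of the defining inequalities suffice for $\mathrm{CR}_q(G)$. A sufficiently long odd closed walk repeats some $e_{i-1},v_i,e_i$, with the same signs, at two positions at least three steps apart in both directions. Cutting there gives two closed walks whose lengths add up to the original length. One is odd and the other has nonnegative length, so the original inequality is implied.

Put $x:=\mathbf 1-z$. The vertices of $\mathrm{ML}(G)$ become the points $x^S$, $S\subseteq V$, where $x^S_v=1$ if and only if $v\in S$, and $x^S_e=1$ if and only if $e$ meets $S$. At $x=0$, the length (2) equals the number of negative signs. Hence the defining inequalities that are tight at $x=0$ are $x\ge0$, the inequalities $x_v\le x_e$ for $v\in e$, the flowers
$$x_e\le\sum_{i=1}^m x_{f_i}+\sum_{v\in e\setminus\bigcup_i f_i}x_v\qquad(m\le q),\tag{7}$$
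and the inequalities of closed walks with a single negative sign,
$$x_e\le\sum_{i=1}^m x_{f_i}-\sum_{i=1}^{m-1}x_{t_i}+\sum_{v\in e\setminus(f_1\cup f_m)}x_v.\tag{8}$$
In (8) we have $m\ge2$, $t_i\in f_i\cap f_{i+1}$ and $t_1,t_{m-1}\notin e$. These inequalities are closely related to the spanning-tree inequalities of [9].

By (ii), the tight inequalities describe the cone generated by the points $x^S$. We call $e$ the *center* of (7) or (8). The *petals* are $f_1,\dots,f_m$ in (7), and $f_1,f_m$ in (8). There are at most $q$ petals.

**Lemma 10.** *Let $F\subseteq E$. Let $\varphi$ be a linear function that is nonnegative at all $x^S$ and whose coefficients on $F$ have a negative sum. Call $S$ a root if $\varphi(x^S)=0$. Then there is an inequality (7) or (8), with center $e\in F$ and no petal in $F$, such that every root $S$ satisfies the following.*

(a) *If $S\cap e=\emptyset$, then no petal meets $S$.*

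(b) *If $|S\cap e|\ge2$ and no petal contains $S\cap e$, then the inequality has type (8), $S\cap e\subseteq f_1\cup f_m$, and $t_1,t_{m-1}\in S\setminus e$.*

(c) *If $S\subseteq e$ and $|S|\ge2$, then some petal contains $S$.*

*Proof.* By Farkas' lemma, $\varphi$ is a nonnegative combination of the slacks of the tight inequalities. Every slack used vanishes at all roots, and one of them has a negative coefficient sum on $F$. It belongs to an inequality (7) or (8) with $e\in F$ and all $f_i\notin F$.

Let $r$ be the value at $x^S$ of the right-hand side without its last sum. In (7), $r$ counts the petals that meet $S$. In (8), it counts the maximal segments $f_i,t_i,\dots,f_j$ whose edges meet $S$ and whose nodes lie in $S$. In both cases $r\ge0$, and $r\ge1$ if a petal meets $S$. This gives (a).

If $|S\cap e|\ge2$, the right-hand side equals one. We cannot have $r=0$, as the last sum would then be $|S\cap e|$. So $r=1$, and the petals cover $S\cap e$. If no single petal does, two petals meet $S$. Then the inequality has type (8), and its only segment runs from $f_1$ to $f_m$. This gives (b), which implies (c). ∎

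For $H\subseteq E$ and $N\subseteq V$, put
$$\delta_{H,N}(x):=\sum_{f\in H}\sum_{v\in f\cap N}(x_f-x_v).$$
At $x^S$, this is a nonnegative integer. It vanishes if and only if $f\cap N\subseteq S$ for every $f\in H$ that meets $S$.

Let $A\subseteq N$, and let $e_0\in E_A$. An *$(N,A)$-component* is a connected component of the hypergraph on $N$ formed by the sets $f\cap N$ with $f\notin E_A$. Let $K$ range over the components that meet $A$, and pick $v_K\in K$. Consider
$$\varphi:=\sum_Kx_{v_K}+\sum_{v\notin\bigcup K}x_v+\delta_{E\setminus E_A,N}(x)-x_{e_0}.\tag{9}$$
Its first three terms vanish together only for $S=\emptyset$. So Lemma 10 applies with $F=E_A$, and every such $K$ is a root.

**Lemma 11.** *Let $A\subseteq N$ be a set of three nodes contained in an edge. If $N$ is a single $(N,A)$-component, then some edge outside $E_A$ contains at least three nodes of $N$. In particular, $G$ is locally laminar.*

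*Proof.* Apply Lemma 10 to (9) and the root $N$. No petal contains $A$, so (b) applies. One of $f_1,f_m$ contains two nodes of $A$, and it also contains $t_1$ or $t_{m-1}$, which lie in $N\setminus A$.

If $e\cap f$ and $e\cap g$ intersect and are not nested, choose one node from each of $e\cap f\cap g$, $(e\cap f)\setminus g$ and $(e\cap g)\setminus f$. Taking these three nodes as $N=A$ contradicts the first statement. ∎

**Lemma 12.** *Every block is flat, and no cell is a link of two blocks.*

*Proof.* Let $X$ be a large cell. Every large cell not containing $X$ lies in an edge outside $E_X$. Hence, if no cell of a connected subgraph of $D(G)$ contains $X$, then all its cells lie in one $(V,X)$-component.

Call a cell $Q$ of a block $B$ a *top* of $B$ if it has no parent in $B$. Then no cell of the connected graph $B-Q$ contains $Q$. So the children of $Q$ in $B$, of which there are at least two, lie in one $(V,Q)$-component.

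Apply Lemma 10 to (9) with $N=V$ and $A=Q$. By (L2), each petal meets at most one child of $Q$. By (b), there are exactly two petals, and they cover the children of $Q$ in every block of which $Q$ is a top. Hence $Q$ is a top of only one block, and it has exactly two children there.

Next, suppose that a cell $X$ has both a parent and a child in $B$, and choose $X$ maximal with this property. Every cell of $B$ that properly contains $X$ is then a top and a parent of $X$, so it is a leaf of $B-X$. Deleting these leaves from $B-X$ gives a connected graph in which no cell contains $X$. This graph includes a child of $X$ and the second child of a parent of $X$.

Put $R:=(\bigcup_{e\in E_X}e)\setminus X$. We have shown that there is a sequence $v_0,\dots,v_k$ with $v_0\in X$ and $v_k\in R$ in which consecutive nodes share an edge outside $E_X$. Choose a shortest one, so that its inner nodes avoid $X\cup R$. Pick a node $b$ in a child of $X$ that does not contain $v_0$, and put
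$$N:=\{b,v_0,\dots,v_k\},\qquad A:=\{b,v_0,v_k\}.$$
The edges of $E_X$ meet $N$ in $A$ or in $\{b,v_0\}$. Both cases occur, because $v_k\in R$ and $X$ is the intersection of these edges. By (L2), any other edge contains at most one of $b,v_0$. By the minimality of $k$, it then contains at most two nodes of $N$. Since $N$ is a single $(N,A)$-component, this contradicts Lemma 11.

Thus every arc of $B$ joins a top to a cell without children in $B$, and tops have degree two in $B$. If two tops $P,P'$ had the same two children, the cell $P\cap P'$ would properly contain each child, which forces $P=P\cap P'=P'$. So $B$ is flat. ∎

The next proof rests on the classical fact that the path metric of $K_{2,3}$ violates the pentagonal inequality [10].

**Lemma 13.** *Condition (C1) holds.*

*Proof.* Suppose that $\Gamma_B$ has a $K_4$ minor. Partition its joints into four connected, pairwise adjacent classes. Choose one node from each joint, and let $N_1,\dots,N_4$ be the chosen nodes of the four classes. Let $N$ be their union, and put $N_0:=V\setminus N$.

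Let $d$ be the path metric of a copy of $K_{2,3}$ on $\{0,\dots,4\}$. For $u\in N_i$, $v\in N_j$ and nonempty $A\subseteq V$, define
$$\rho(u,v):=\tfrac12\big(d(0,i)+d(0,j)+d(i,j)\big),\qquad x_A:=\max_{u,v\in A}\rho(u,v).$$
The set function $x$ is nonnegative and monotone. The triangle inequality gives $\rho(u,v)\le x_u+x_v$ and $\rho(u,v)\le\rho(u,t)+\rho(t,v)-x_t$. Hence
$$x_{A\cup A'}\le x_A+x_{A'},\qquad x_{A\cup A'}\le x_A+x_{A'}-x_t\quad(t\in A\cap A').$$
So the restriction of $x$ to nodes and edges satisfies all tight inequalities, including (7) and (8). It therefore equals $\sum_S\lambda_Sx^S$ for some sets $S$ and weights $\lambda_S>0$.

These sets lie in $N$, because $x$ vanishes on $N_0$. If $u\in N_i$ and $v\in N_j$ represent adjacent joints, then some edge $e$ has $e\cap N=\{u,v\}$, and $x_e=\rho(u,v)$. The total weight of the sets separating $u$ from $v$ is thus $2x_e-x_u-x_v=d(i,j)$.

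Taking $i=j$ shows that each $S$ is a union of classes. Together with $x_u=d(0,i)$, this writes $d$ as a nonnegative combination of cuts of $\{0,\dots,4\}$. Every cut separates at least as many of the six adjacent pairs of $K_{2,3}$ as of its four nonadjacent pairs. But $d$ sums to $6$ on the former and to $8$ on the latter. ∎

**Lemma 14.** *Condition (C2) holds.*

*Proof.* Suppose that a large joint $U$ of a block $B$ violates (C2). Let $U=U_0,U_1,\dots,U_k$ be a shortest cycle of $\Gamma_B$ through $U$. It has no chord, and $k\ge2$. Choose $u_i\in U_i$ for $i\ge1$. For $0\le i\le k$, choose an edge $g_i$ containing the link $U_iU_{i+1}$, where $U_{k+1}=U$. Let $P,P'$ be the two links of the cycle at $U$.

We construct distinct nodes $w_0,\dots,w_r$, with $r\ge1$, and edges $h_1,\dots,h_r$, such that $N:=\{u_1,\dots,u_k,w_0,\dots,w_r\}$ satisfies
$$\begin{gathered}g_0\cap N=\{w_0,w_r,u_1\},\qquad g_k\cap N=\{w_0,w_r,u_k\},\\ g_i\cap N=\{u_i,u_{i+1}\}\ \ (0<i<k),\qquad h_j\cap N=\{w_{j-1},w_j\}.\end{gathered}\tag{10}$$

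**Case 1:** $U$ is an edge, has a large child, or has a third parent. Let $h_1$ be, respectively, $U$ itself, an edge containing that child but not $U$, or an edge containing that parent. Then $h_1$ contains two nodes $w_0,w_1$ of $U$. It contains neither $P$ nor $P'$, using (L3) in the last case. Since the cycle has no chord, $h_1$ contains no $u_i$. So (10) holds with $r=1$.

**Case 2:** Otherwise, $U$ lies in a second block $B'$. Both arcs to its parents lie in $B$, so $U$ is a link of $B'$, and its joints there are singletons. Follow a cycle of $\Gamma_{B'}$ from one of these joints to the other, avoiding the link $U$. Choose nodes $w_0,\dots,w_r$ in the joints passed and edges $h_1,\dots,h_r$ containing the links passed. No $h_j$ contains $U$, so repeated use of $(*)$ for $B$ gives $\pi\equiv U$ on every $h_j$. Lemma 5, applied to $B$ and to $B'$, now yields (10).

Put $H:=\{g_2,\dots,g_{k-1},h_1,\dots,h_{r-1}\}$ and
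$$\varphi:=x_{g_0}+x_{g_k}-x_{h_r}-x_{g_1}+2\Big(\sum_{v\notin N}x_v+\delta_{H,N}(x)\Big).$$
To see that $\varphi(x^S)\ge0$, we may assume that the bracket vanishes. Then $S\subseteq N$, $x_{u_2}=x_{u_k}$ and $x_{w_0}=x_{w_{r-1}}$. If $S$ meets $\{w_0,w_r\}$, then $x_{g_0}+x_{g_k}=2$. Otherwise $x_{h_r}=0$, and $x_{g_1}\le x_{u_1}+x_{u_k}=x_{g_0}+x_{g_k}$.

Apply Lemma 10 with $F=E_{\{u_1,u_2\}}$. Of the edges in $\varphi$, only $g_1$ lies in $F$. Both $N\setminus\{w_r\}$ and $\{u_1,\dots,u_k,w_r\}$ are roots. No petal contains both $u_1$ and $u_2$, so (b) applies to both roots. By symmetry, assume $u_1\in f_1$. The node $t_1$ lies in both roots and outside the center, so $t_1=u_j$ for some $j\ge3$. Then $f_1$ meets $U_1$ and $U_j$, which gives a chord, a contradiction. ∎

**Lemma 15.** *Conditions (C3) and (C4) hold.*

*Proof.* By Lemmas 12 and 14, a link $P=UW$ lies in only one block $B$. Let $e$ be a minimal edge containing $P$, and suppose that $Y\subseteq e\setminus(U\cup W)$ is a large cell. Write $Y=e\cap f$. By Lemma 5(b) and $(*)$, we have $\pi\equiv P$ on $f$.

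Take a path from $U$ to $W$ in $\Gamma_B$ that avoids $P$. Let $N=\{u_0,\dots,u_k\}$ consist of one node from each of its joints, with $u_0\in U$ and $u_k\in W$. Let $H$ consist of one edge containing each of its links. The map $\pi$ does not take the value $P$ on any edge of $H$. The function
$$\varphi:=x_{u_0}+x_f+\sum_{v\in e\setminus(N\cup f)}x_v+\delta_{H,N}(x)-x_e$$
is nonnegative at all $x^S$, and both $N$ and $Y$ are roots.

By the minimality of $e$, every $h\in E_P\setminus\{e\}$ has a node $w_h\notin e$. We have $\pi(w_h)=P$, and $w_h\notin f$ by Lemma 6. So $\{w_h\}$ is a root as well.

Apply Lemma 10 with $F=\{e\}$. By (a), no petal contains $P$, so no petal contains both $u_0$ and $u_k$. By (b) for the root $N$, there are two petals, and each contains one of these nodes. By (c), one petal contains $Y$. Then $\pi$ is not constant on this petal, so it contains $P$ by $(*)$. This contradiction proves (C3).

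Now suppose that cells $Y_0,\dots,Y_q\subseteq e$ violate (C4). Write $Y_i=e\cap g_i$, and let $\varphi$ be the slack of the flower with center $e$ and neighbors $g_0,\dots,g_q$. Each $Y_i$ is a root. Every edge $h\ne e$ that contains two of the $Y_i$ has a node $w_h\notin e$. By Lemma 6, this node lies in no $g_i$, so $\{w_h\}$ is a root.

Apply Lemma 10 with $F=\{e\}$. By (a), no petal contains two of the $Y_i$. By (c), each $Y_i$ lies in a petal. This requires $q+1$ petals, a contradiction. ∎

*Proof of Theorem 2.* Statement (i) trivially implies (ii). Lemmas 13–15 show that (ii) implies (iii), and Proposition 9 shows that (iii) implies (i). ∎

## 6 Recognition and additional monomials

**Corollary 16.** *For each fixed $2\le q\le\infty$, one can decide in polynomial time whether $\mathrm{CR}_q(G)=\mathrm{ML}(G)$.*

*Proof.* Test local laminarity on all triples of edges, and reject if it fails. Otherwise, by (L1), there are at most $|V|+|E|^2$ cells. Build $D(G)$ and its blocks, test the graphs $\Gamma_B$ for a $K_4$ minor, and check the other conditions by enumeration. ∎

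If any two edges share at most one node, then $D(G)$ is the node–edge incidence graph, and the only large cells are the edges. Theorem 2 then takes the following form.

**Corollary 17.** *Suppose that any two edges of $G$ share at most one node. Then $\mathrm{CR}_q(G)=\mathrm{ML}(G)$ if and only if the incidence graph has no $K_4$ minor and every edge of $G$ has at most two incidences that lie on cycles of that graph.*

Alternative linearizations are raised as a research direction in [8], and [12] determines when additional monomials give an integral linearization. For our relaxation, they repair exactly the failures of (C3) and (C4).

**Theorem 18.** *There is a hypergraph $G'=(V,E')$ with $E'\supseteq E$ and $\mathrm{CR}_q(G')=\mathrm{ML}(G')$ if and only if $G$ satisfies (C1) and (C2). In that case, such a $G'$ with $|E'|\le\sum_{e\in E}(|e|-1)$ can be found in polynomial time.*

*Proof.* Suppose that $G'$ exists. It satisfies (C1) and (C2), and every cell of $G$ is a cell of $G'$. Remove the other cells from the diagram one at a time, always choosing a maximal one $Z$. It has at most one parent, since two parents would be cells of $G$ with intersection $Z$. So $Z$ is not a joint.

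If $Z$ has no parent, it is simply deleted, and each new block is a subgraph of an old one. If $Z$ has a parent $X$, then the arc $ZX$ lies in no block, and $X$ is not a joint because it has a large child. By laminarity, removing $Z$ contracts this arc. The blocks are unchanged, except that $X$ replaces $Z$ as a link. In both cases no new joint arises, and (C1) and (C2) persist. Hence they hold for $G$.

Conversely, assume (C1) and (C2). Let $X$ be a large cell that is not a joint. Let $Z$ be the union of at least two, but not all, of its children. For every block in which $X$ is a link, require that $Z$ contains both of its joints or neither.

By (L2), adding $Z$ as an edge creates no new cell other than $Z$, and it inserts $Z$ between $X$ and the chosen children. Every cycle through $X$ enters and leaves it through its two joints in one block, so the new arc $ZX$ lies on no cycle. Hence the blocks are unchanged, except that $Z$ may replace $X$ as a link, and (C1) and (C2) persist.

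Apply this operation first until every link is the union of its two joints. Continue until every large cell that is not a joint has exactly two children. Finally, add all these cells as edges.

Each link is now an edge with two children, so (C3) holds. Among three disjoint large cells in an edge, two lie in the same child. By (C2), this child is not a joint, so it is an edge. This gives (C4). Every edge of $G'$ is an inner cell of one of the final trees $D_e$, $e\in E$. Such a tree has $|e|$ leaves, which gives the bound on $|E'|$. ∎

## 7 Redundancy

The proof of Lemma 8 uses only β-cycles, so other closed walks are unnecessary whenever the relaxation is exact. Del Pia and Walter conjectured the following for all hypergraphs [8, Section 5]: if a proper subsequence of an odd signed closed walk is a β-cycle, then the inequality of the walk defines no facet of $\mathrm{CR}_2(G)$.

**Theorem 19.** *The conjecture is false. There is a hypergraph with edges of size at most three in which such a walk defines a facet of $\mathrm{ML}(G)$, and hence of $\mathrm{CR}_2(G)$. No β-cycle yields this facet.*

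*Proof.* Take the nodes $a,b,c,d,a',b',c',d'$ and the edges
$$e_1=aa'b,\quad e_2=bc,\quad e_3=acd,\quad e_4=dd',\quad e_5=a'c'd',\quad e_6=b'c',\quad e_7=aa'b'.$$
The sequence $a,e_1,b,e_2,c,e_3,d,e_4,d',e_5,c',e_6,b',e_7$ is a closed walk, and its subsequence $a,e_1,b,e_2,c,e_3$ is a β-cycle. Give $e_3$ and $e_5$ positive signs and the other five edges negative signs. By (2), the inequality is
$$z_a+z_{a'}+z_b+z_{b'}+z_{e_3}+z_{e_5}-z_{e_1}-z_{e_2}-z_{e_4}-z_{e_6}-z_{e_7}\le3.\tag{11}$$
It is tight at the fifteen vertices of $\mathrm{ML}(G)$ whose nodes of value one are
$$\begin{gathered}abb',\quad a'bb',\quad abb'd,\quad abb'd',\\ aa'cd,\quad aa'cdc',\quad aa'c'd',\quad aa'c'd'c,\quad ab'cd,\quad a'bc'd',\\ aa'bc'd',\quad abb'cd,\quad aa'cdc'd',\quad a'bb'c'd',\quad aa'b'cd.\end{gathered}$$
Let $\alpha^\top z=\alpha_0$ hold at all of them. The first row gives $\alpha_a=\alpha_{a'}$ and $\alpha_d=\alpha_{d'}=0$. The second gives $\alpha_c=\alpha_{c'}=0$, $\alpha_{b'}=\alpha_{a'}$ and $\alpha_b=\alpha_a$. It follows that $\alpha_0=3\alpha_a$ and $\alpha_{e_3}=\alpha_{e_5}=\alpha_a$. The third row gives the coefficient $-\alpha_a$ for $e_1,e_2,e_4,e_6,e_7$, in this order. So the equation is a multiple of that of (11), and (11) defines a facet.

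A β-cycle yielding this facet would have to use all seven edges. Each edge would then contain two nodes that lie in exactly two edges. But $b$ is the only such node of $e_1$. ∎

## 8 Discussion and conclusions

Theorem 2 settles exactness for the inequalities as defined in [8]. Its necessity proof uses their precise form, including the condition $e_{i-1}\cap e_i\cap e_{i+1}=\emptyset$ at positive edges. It does not determine the exact hypergraphs when that condition is dropped, or when the non-simple inequalities of [4] or the spanning-tree inequalities of [9] are added. It would be interesting to know whether the all-ones vertex still decides exactness for these stronger relaxations.

Theorem 18 asks for exactness in the space of all monomials of $G'$. One could require only that $\mathrm{CR}_q(G')$ project onto $\mathrm{ML}(G)$. We leave open which hypergraphs admit such an extension.
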